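# A Short Proof of the Learning Rate of Regularized Least Square Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the learning rate of Sun and Wu for regularized least square regression with a bounded kernel and a square integrable output. The penalty is counted as part of the loss of each sample point. One completed square then yields a leave-one-out inequality and turns it into a bound for the sample error. This step uses no operator and no vector valued random variable. The resulting bound is sharper than the original one and covers all source exponents $0<r\le 1$ at once.

**Keywords:** regularized least square regression, reproducing kernel Hilbert space, leave-one-out, learning rate.

## 1 Introduction

Consider a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ drawn independently from a probability measure $\rho$ on $Z=X\times\mathbb R$. We wish to recover the regression function $f_\rho(x)=E(y\mid x)$ in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}(X)$, where $\rho_X$ is the marginal of $\rho$ on $X$. Given a symmetric positive semidefinite kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, and a parameter $\gamma>0$, the regularized least square estimator is

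$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Its population counterpart is

$$f_\gamma=\arg\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_{\rho_X}^2+\gamma\|f\|_K^2\big\}.\tag{1.2}$$

The total error is at most the sample error $\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}$ plus the approximation error $\|f_\gamma-f_\rho\|_{\rho_X}$. The latter is estimated in a few lines through the integral operator

$$L_Kf(x)=\int_XK(x,t)f(t)\,d\rho_X(t).$$

The work lies in the sample error, and two methods treat it without a capacity assumption.

The first is the integral operator method of Smale and Zhou [7, 8], which Sun and Wu [10] extended to bounded kernels on noncompact spaces. See [4] for a refinement and [2] for a version with Gram matrices. The shortest earlier proof of their theorem known to us is that of [10] with its Propositions 3.2 and 3.3 removed, since the $L^2$ rate does not need them. That proof introduces the sampling operator, expresses $f_{\mathbf z,\gamma}-f_\gamma$ through the inverse of a random operator, computes the mean and variance of an $\mathcal H_K$-valued random variable, and applies a Chebyshev inequality in Hilbert space.

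The second is the leave-one-out method of Bousquet and Elisseeff [1] and Zhang [12]. The elementary analysis of Mourtada and Rosasco [5] also belongs here. The bounds in [5, 12] contain the term $\gamma\|f_\gamma\|_K^2$. They therefore give an error of order $\gamma^{1/2}$ at best, which is insufficient for the theorem below when $r>1/2$; see [5, Section 3]. A later leave-one-out analysis by Sun and Wu [11] covers $r>1/2$ as a separate case, with an additional error term.

We run the leave-one-out argument with the penalty kept on both sides of the inequality. The unwanted term is then absorbed by a completed square, and what remains is the sample error. This proves the following form of [10, Theorem 1.1].

**Theorem 1.1.** *Let $K$ be measurable, $\sup_{x\in X}K(x,x)<\infty$ and $\int_Zy^2d\rho<\infty$. Suppose $f_\rho=L_K^rg$ for some $g\in L^2_{\rho_X}(X)$ and $0<r\le1$. If*

$$c\,m^{-\frac1{r+1}}\le\gamma\le C\,m^{-\frac1{2(r+1)}}\tag{1.3}$$

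*with constants $c,C>0$, then $\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-\frac r{2(r+1)}}\big)$ in probability.*

The choice written $\gamma=O(m^{-1/(2(r+1))})$ in [10] is specified in its Corollary 4.5 as $\gamma=m^{-1/(2(r+1))}$, and lies in the range (1.3). The proof is given in Sections 2 and 3. It also establishes the following.

**Claim.** The sample error can be bounded by completing a square and taking the expectation of a scalar inequality. The operator $L_K$ is needed only for the approximation error, and only as a bounded positive operator. Neither its compactness nor the isomorphism property of $L_K^{1/2}$ is required.

The individual ideas have precedents. Adding the optimality relations of two neighboring samples comes from [1], and Proposition 2.2 is a penalized version of the inequality of [12]. Counting the penalty as part of the loss is familiar from stochastic convex optimization [6], where multiplicative risk bounds like (3.2) are known for smooth nonnegative losses; see [9, Section 4.3] and [3, Proposition D.6]. Proposition 3.1 is the standard estimate of [7, 8, 10]. The faster rate in Corollary 3.4(ii) is already in [11] for Mercer kernels. Our contribution is to arrange these ideas into a proof that rests on the single identity (2.2). No result from the cited papers is assumed.

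## 2 Properties of the regularized loss

Write $K_x=K(x,\cdot)$, so that $f(x)=\langle f,K_x\rangle_K$ for $f\in\mathcal H_K$. No topology on $X$ is needed.

**Assumption 1.** $\kappa^2:=\sup_{x\in X}K(x,x)<\infty$.

**Assumption 2.** $K$ is measurable for the product $\sigma$-algebra on $X\times X$.

Every $f\in\mathcal H_K$ is then measurable and satisfies $|f(x)|\le\kappa\|f\|_K$. Assumption 2 only ensures that the integrals below make sense. It is also used in [10]; see the Appendix.

For $f\in\mathcal H_K$ and $z=(x,y)\in Z$ put

$$\ell(f,z)=(f(x)-y)^2+\gamma\|f\|_K^2 .$$

**Lemma 2.1.** *Let $\mu$ be a nonzero finite measure on $Z$ with $\int y^2d\mu<\infty$. There is $h\in\mathcal H_K$ such that, for all $f\in\mathcal H_K$,*

$$\int_Z\big\{h(x)f(x)+\gamma\langle h,f\rangle_K\big\}\,d\mu=\int_Zyf(x)\,d\mu,\tag{2.1}$$

$$\int_Z\big\{\ell(f,z)-\ell(h,z)\big\}\,d\mu=\int_Z\big\{(f(x)-h(x))^2+\gamma\|f-h\|_K^2\big\}\,d\mu.\tag{2.2}$$

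*In particular, $h$ is the unique minimizer of $\int_Z\ell(\cdot,z)\,d\mu$.*

**Proof.** The left side of (2.1) defines an inner product $[h,f]$ whose norm is equivalent to $\|\cdot\|_K$. The right side is a bounded linear functional of $f$, so the Riesz theorem provides $h$. The left side of (2.2) then equals $[f,f]-[h,h]-2[h,f-h]=[f-h,f-h]$. $\square$

For $\mu=\sum_{i=1}^m\delta_{z_i}$ the minimizer is $f_{\mathbf z,\gamma}$. We next compare the fits obtained with and without one point. Set

$$\theta=\frac{\kappa^2+\gamma}{m\gamma}.$$

**Proposition 2.2.** *Let $z_0,\dots,z_m$ be any points of $Z$. Let $f_*$ minimize $\sum_{j=0}^m\ell(\cdot,z_j)$ and let $f_i$ minimize $\sum_{j\ne i}\ell(\cdot,z_j)$. Then*

$$\ell(f_i,z_i)\le(1+\theta)^2\,\ell(f_*,z_i),\qquad i=0,\dots,m.$$

**Proof.** Fix $i$ and put

$$a=\sqrt{\ell(f_i,z_i)},\qquad b=\sqrt{\ell(f_*,z_i)},\qquad u=f_i-f_*,\qquad q_j=u(x_j)^2+\gamma\|u\|_K^2 .$$

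Identity (2.2), applied to the two minimization problems, reads

$$\sum_{j=0}^m\{\ell(f_i,z_j)-\ell(f_*,z_j)\}=\sum_{j=0}^mq_j,\qquad\sum_{j\ne i}\{\ell(f_*,z_j)-\ell(f_i,z_j)\}=\sum_{j\ne i}q_j .$$

Each $q_j$ lies between $\gamma\|u\|_K^2$ and $(\kappa^2+\gamma)\|u\|_K^2$, so $\sum_{j\ne i}q_j\ge q_i/\theta$. Also $q_i\ge(a-b)^2$ by the triangle inequality, because $\sqrt{\ell(f,z_i)}$ is the norm of $(f(x_i)-y_i,\sqrt\gamma f)$ in $\mathbb R\oplus\mathcal H_K$. Adding the two identities therefore gives

$$a^2-b^2=q_i+2\sum_{j\ne i}q_j\ge\Big(1+\frac2\theta\Big)(a-b)^2 .$$

If $a>b$, division by $a-b$ yields $a\le(1+\theta)b$. If $a\le b$, there is nothing to prove. $\square$

## 3 Regularized least square regression

We now bring in the distribution $\rho$.

**Assumption 3.** $M^2:=\int_Zy^2d\rho<\infty$.

Since $M^2=\|f_\rho\|_{\rho_X}^2+\sigma^2$, where $\sigma^2=\int_Z(y-f_\rho(x))^2d\rho$, this is equivalent to Assumption 3 of [10]. Define

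$$R(f)=\int_Z\ell(f,z)\,d\rho=\sigma^2+\|f-f_\rho\|_{\rho_X}^2+\gamma\|f\|_K^2 .$$

By (1.2), the minimizer in Lemma 2.1 for $\mu=\rho$ is $f_\gamma$.

We begin with the approximation error. The natural map $J:\mathcal H_K\to L^2_{\rho_X}(X)$ is bounded, and

$$(J^*\varphi)(x)=\langle J^*\varphi,K_x\rangle_K=\langle\varphi,K_x\rangle_{\rho_X}=L_K\varphi(x).$$

Thus $L_K=JJ^*$ is a bounded positive self-adjoint operator on $L^2_{\rho_X}(X)$, and $L_K^r$ is defined by the functional calculus.

**Proposition 3.1.** *If $f_\rho=L_K^rg$ with $0<r\le1$, then $\|f_\gamma-f_\rho\|_{\rho_X}\le\gamma^r\|g\|_{\rho_X}$.*

**Proof.** Testing (2.1) for $\mu=\rho$ against $K_t$, $t\in X$, gives $(L_K+\gamma I)f_\gamma=L_Kf_\rho$. Hence

$$f_\rho-f_\gamma=\gamma(L_K+\gamma I)^{-1}L_K^rg .$$

The operator on the right has norm at most $\gamma^r$, since $\gamma^{1-r}s^r\le s+\gamma$ for all $s\ge0$. $\square$

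The sample error is bounded by averaging Proposition 2.2.

**Proposition 3.2.** *For all $m\ge1$ and $\gamma>0$,*

$$E\big\{\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}^2+\gamma\|f_{\mathbf z,\gamma}-f_\gamma\|_K^2\big\}\le\theta(2+\theta)M^2.\tag{3.1}$$

**Proof.** Draw one more independent point $z_0$ from $\rho$. By Proposition 2.2 and the minimality of $f_*$,

$$\sum_{i=0}^m\ell(f_i,z_i)\le(1+\theta)^2\sum_{i=0}^m\ell(f_\gamma,z_i).$$

Each $f_i$ is the estimator (1.1) computed from $m$ independent points, and $z_i$ is independent of those points. Taking expectations and dividing by $m+1$ gives

$$E\,R(f_{\mathbf z,\gamma})\le(1+\theta)^2R(f_\gamma).\tag{3.2}$$

Subtract $R(f_\gamma)$ from both sides. By (2.2) with $\mu=\rho$, the left side becomes that of (3.1). The right side becomes $\theta(2+\theta)R(f_\gamma)$, and $R(f_\gamma)\le R(0)=M^2$. $\square$

For $1/m\le\gamma\le1$, the squared sample error is thus of order $1/(m\gamma)$. The corresponding order in [10, Proposition 4.4] is $1/(m\gamma^2)$.

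Markov's inequality applied to (3.1), together with Proposition 3.1 and the triangle inequality, bounds the total error.

**Proposition 3.3.** *Let $f_\rho=L_K^rg$ with $0<r\le1$. For all $m\ge1$, $\gamma>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\gamma^r\|g\|_{\rho_X}+M\sqrt{\frac{\theta(2+\theta)}{\delta}}.\tag{3.3}$$

It remains to choose $\gamma$. Part (i) below is Theorem 1.1.

**Corollary 3.4.** *Let $f_\rho=L_K^rg$ with $0<r\le1$. The following rates hold in probability.*

*(i) If $\gamma$ satisfies (1.3), then $\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-\frac r{2(r+1)}}\big)$.*

*(ii) If $\gamma=m^{-\frac1{2r+1}}$, then $\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-\frac r{2r+1}}\big)$.*

**Proof.** We have $\theta=\kappa^2/(m\gamma)+1/m$. In case (i), both $\theta$ and $\gamma^{2r}$ are $O(m^{-r/(r+1)})$. In case (ii), both are $O(m^{-2r/(2r+1)})$. Insert these bounds in (3.3). $\square$

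## Appendix: Measurability

Let $G=(K(x_i,x_j))_{i,j=1}^m$ and $\alpha=(G+m\gamma I)^{-1}(y_1,\dots,y_m)^T$. The function $\sum_i\alpha_iK_{x_i}$ satisfies (2.1) for $\mu=\sum_{i=1}^m\delta_{z_i}$, so it equals $f_{\mathbf z,\gamma}$. By Assumption 2, the quantities

$$f_{\mathbf z,\gamma}(x),\qquad\|f_{\mathbf z,\gamma}\|_K^2=\alpha^TG\alpha,\qquad\langle f_{\mathbf z,\gamma},f_\gamma\rangle_K=\sum_i\alpha_if_\gamma(x_i)$$

are measurable in $(\mathbf z,x)$. Tonelli's theorem then justifies all expectations in Section 3, whether or not $\mathcal H_K$ is separable.

The hypothesis stated in [10] is that every $f\in\mathcal H_K$ is measurable. For separable $\mathcal H_K$ this is equivalent to Assumption 2, because $K(x,t)=\sum_n\varphi_n(x)\varphi_n(t)$ for an orthonormal basis $\{\varphi_n\}$. In general, [10] uses joint measurability tacitly when it integrates $K^2$ over $X\times X$ and when it computes the variance of its sample mean.

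Some such condition is needed for the error to be a random variable. Take $X=[0,1]$ with Lebesgue measure, $y\equiv1$, a nonmeasurable set $A\subset X$, and $K(x,t)=1+\mathbf 1_A(x)\mathbf 1_{\{x=t\}}$. Every $f\in\mathcal H_K$ is constant off a countable set and hence measurable, and $f_\rho=L_K^r1$. Yet for $m=1$ the error equals $1-(1+\mathbf 1_A(x_1)+\gamma)^{-1}$, which is not measurable.
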